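\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\II{\mathbb I}
\def\ZZ{\mathbb Z}
\def\PP{\mathbb P}
\def\EE{\mathbb E}
\def\Pc{\mathcal P}
\def\Qc{\mathcal Q}
\def\Zc{\mathcal Z}
\def\Mc{\mathcal M}
\def\ba{\mathbf a}
\def\bb{\mathbf b}
\def\sign{{\rm sign}}
\def\FWER{{\rm FWER}}
\def\Pow{{\rm Power}}

\begin{document}
\title{The Resolution Limit of Colocalization Analysis in Heterogeneous Images}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pixel-level colocalization analysis asks where the two channels of an $n$-pixel image are dependent. When pixels are independent, regions of about $\log n$ pixels can be found. We determine what can be found when each channel is only known to be stationary within each of many unknown regions, with arbitrary autocorrelation. The critical region size is $n^{1/2-o(1)}$, and yet it is $o(n^{1/2})$. Below this range, no valid test is asymptotically better than guessing, even on an image of independent pixels whose two channels are identical on one region. Above it, a procedure based on blind registration recovers the interiors of all colocalized regions with vanishing family-wise error. The lower bound comes from dense graphs composed of induced matchings, and the upper bound from the triangle removal lemma. For perfect colocalization, the best possible gain over the Bonferroni correction is polynomially equivalent to the extremal quantity of the Ruzsa--Szemer\'edi problem. If the regions are also independent of one another, the same procedure needs only $(\log n)^{1+\epsilon}$ pixels.
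\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{olocalization} analysis uses a two-channel fluorescence image to decide whether two labeled molecules are associated \cite{dunn}. The classical workflow reports one index for one selected region. Wang et al.~\cite{saca} pointed out that cells are too heterogeneous for this, and asked for a map of colocalization instead. Their method, SACA, computes a locally weighted Kendall's tau at each pixel and corrects for multiple comparisons. Any such map raises a question of resolution: how small can a colocalized region be and still be reported with a guarantee against false discoveries?

For independent pixels, about $\log n$ pixels suffice in an image of $n$ pixels \cite{structured}. As an example, take two channels of continuous white noise of size $1024\times1024$ that agree exactly on one $11\times11$ square. If pixels and channels were independent, the chance of identical ranks on any such square would be at most $2^{20}/121!<10^{-190}$.

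Real pixels are not independent. Optical blur and cellular structures make each channel autocorrelated, in a way that is unknown and changes between compartments. A natural null hypothesis is therefore that the two channels are independent and that each is stationary within each homogeneous region. This changes the example completely. We shall see that no test of level $5\%$ for this hypothesis can guarantee power above $27\%$ against the square, if its position is unknown.

The aim of this paper is to find the resolution limit under this hypothesis. Suppose the regions have about $V$ pixels, so that there are $M\approx n/V$ of them. Comparing the channels at all relative shifts gives one region a $p$-value of order $1/V$. The Bonferroni correction thus succeeds when $M/V\to0$, that is, when $V\gg\sqrt n$. One would expect to do far better. If chance alignments were a danger, many other regions should match at wrong shifts, and the absence of such matches looks like strong evidence. We show that this evidence is worth an unbounded factor, but no power of $n$:
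\begin{enumerate}
\item If $V\le n^{1/2-9/\log\log n}$, every valid test is asymptotically powerless, even against perfect colocalization in an image of independent pixels.
\item There is a sequence $\epsilon_n\to0$ such that, for $V\ge\epsilon_n\sqrt n$, a simple procedure has family-wise error tending to zero and power tending to one. It does not need to know the regions.
\item For perfect colocalization, the smallest attainable error level is bounded on both sides in terms of the largest density of a graph composed of $M$ induced matchings. Determining this density is the Ruzsa--Szemer\'edi problem.
\end{enumerate}
Neither heterogeneity nor autocorrelation causes this barrier alone. If the background is a single stationary region, or if its regions are independent, the same procedure works at polylogarithmic scale.

Induced matchings enter for the following reason. Give every region its own pair of correlated patterns. Each channel independently draws a state, which decides in which regions it displays its pattern and at which phases. To imitate colocalization, most pairs of states must share exactly one region, and share it in phase. The pairs that do so in a given region then form an induced matching.

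\subsection{Related Work}

For independent Gaussian pixels with correlation $\varrho$ on a region $R$, the sharp detection boundary is $|R|\log\{1/(1-\varrho^2)\}=2\log(n/|R|)$ \cite{structured}. The theory of SACA \cite{saca} allows several homogeneous regions, but does not treat autocorrelation. Methods that address autocorrelation include block scrambling \cite{costes}, variogram matching \cite{viladomat}, and the asymptotic test of \cite{gcops} for stationary random sets of finite range. The last is applied in local windows when stationarity of the whole image is implausible.

Shifting one channel against the other is an old idea in spatial statistics \cite{lotwick} and microscopy \cite{steensel}. The closest statistical work is that of Harris \cite{harris} and Yuan and Shou \cite{yuanshou}, who prove finite-sample validity of shift tests under stationarity alone. Harris also uses periodic patterns with a random phase to show that his bound is sharp. Hiding the true alignment at a uniformly random position goes back to Besag and Clifford \cite{besag}. The existence of consistent independence tests for one stationary pair of processes is studied in \cite{ryabko,yao}. These works do not treat many regions with different laws.

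On the combinatorial side, we use the triangle removal lemma \cite{rs,fox} and the graphs of Alon, Moitra and Sudakov \cite{ams}. See \cite{conlon} for a survey. To our knowledge, neither has been connected to multiple testing before.

Section~\ref{sc:method} gives the model and the procedure, and Section~\ref{sc:practice} discusses implementation. Section~\ref{sc:theory} states the results and Section~\ref{sc:conclusion} concludes. All proofs are in the supplemental materials at the end.

\section{Colocalization Analysis by Blind Registration}
\label{sc:method}

We observe intensities $(X_k,Y_k)$ for $k\in\II=\{1,\ldots,L\}^d$, with $n=L^d$. Lattice distances use the maximum norm, and $B(k,r)$ is the closed ball of integer radius $r\ge1$. A cube of side $t$ is a translate of $\{0,\ldots,t-1\}^d$. We assume $L\ge2(2r+1)$ and put
$$
V=(2r+1)^d,\qquad M=\big(\lfloor L/(2r+1)\rfloor-1\big)^d,
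$$
so that $3^{-d}n/V\le M\le n/V$.

\subsection{Quantifying Resolution}

An \emph{image model} consists of a law for $(X,Y)$ and a partition of $\II$ into regions, each labeled null or colocalized. Let $\II_0$ and $\II_1$ be the unions of the null and of the colocalized regions. Error control is required over the class $\Pc(r)$ of models with the following properties.
\begin{itemize}
\item[(A1)] For each $k\in\II_0$, the intersection of $B(k,r)$ with the region of $k$ contains a cube of side at least $r/2$.
\item[(A2)] $(X_k)_{k\in\II_0}$ and $(Y_k)_{k\in\II_0}$ are independent.
\item[(A3)] If $A$ and $A+s$ lie in the same null region, then $(X_{k+s})_{k\in A}$ has the same law as $(X_k)_{k\in A}$, and likewise for $Y$.
\end{itemize}

Power is required only on well-behaved images. As in \cite{saca}, but without intensity thresholds, we measure colocalization by Kendall's tau,
$$
Q(F)=\EE\,\sign(X-\tilde X)\,\sign(Y-\tilde Y),
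$$
where $(X,Y)$ and $(\tilde X,\tilde Y)$ are independent with law $F$. Fix $\theta\in(0,1]$, an integer $m\ge0$ and a constant $C_0\ge2d$. Let $\Qc(r)\subset\Pc(r)$ be the subclass with the following properties.
\begin{itemize}
\item[(B1)] The data on any two sets at distance greater than $m$ are independent.
\item[(B2)] Within each region, all pairs $(X_k,Y_k)$ have the same law $F$. In colocalized regions, $Q(F)\ge\theta$.
\item[(B3)] Every cube of side $r$ contains at most $C_0r^{d-1}$ pixels adjacent to a different region.
\end{itemize}
The case $m=0$ is the piecewise homogeneous setting of \cite{saca}.

Let $\II_1^o$ be the set of $k$ such that $B(k,r)$ lies in one colocalized region. For a possibly randomized procedure that reports a set $\hat R\subset\II$, define
$$
\FWER=\sup_{\Pc(r)}\PP(\hat R\cap\II_0\ne\emptyset),\qquad
\Pow=\inf_{\Qc(r)}\PP(\II_1^o\subset\hat R).
$$
The \emph{smallest attainable level} $\alpha^*$ is the infimum of $\FWER$ over procedures with $\Pow\ge1/2$.

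\subsection{Blind Registration}

The procedure displaces the two channels at random and checks whether the displacement can be read off from local patches. Its parameters are $\gamma,\lambda\in(0,1)$ and an even integer $p\ge4$ with $p>d$. Whenever the procedure is used, we assume $r\ge8(m+1)$. Put
$$
w=\lfloor r/8\rfloor,\qquad h=\lceil\gamma w\rceil,\qquad g=(4m+3)^d,\qquad e=(m+1,0,\ldots,0).
$$

A \emph{tile} is a cube $z+\{0,\ldots,3w-1\}^d\subset\II$ with $z\in w\ZZ^d$, and we refer to it by $z$. There are at most $n/w^d$ tiles. Replace the intensities by the signs
$$
\sigma^X_k=\sign(X_{k+e}-X_k),\qquad \sigma^Y_k=\sign(Y_{k+e}-Y_k).
$$
Draw $U$ and $U'$ uniformly from $\{0,\ldots,h-1\}^d$, independently of each other and of the data. From each tile, cut the two patches
$$
x_z(i)=\sigma^X_{z+U+i},\qquad y_z(i)=\sigma^Y_{z+U'+i},\qquad i\in\{0,\ldots,w-1\}^d.
$$
They use only pixels of the tile. We regard them as arrays on the torus $\ZZ_w^d$ and define
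$$
\tau(x,y;s)=\frac1{w^d}\sum_{i\in\ZZ_w^d}x(i+s)y(i),\qquad
K(x,y)=\sum_{s\in\ZZ_w^d}\tau(x,y;s)^p .
$$
At the true lag $s_0=U'-U$, the value $\tau(x_z,y_z;s_0)$ estimates Kendall's tau, apart from the terms that wrap around. The score of lag $s$ in tile $z$ is
$$
q_z(s)=\frac{\tau(x_z,y_z;s)^p}{\nu(x_z)\nu(y_z)},\qquad \nu(x)=\max\{1,K(x,x)\}^{1/2}.
$$

Call a lag \emph{near} if its cyclic distance from $s_0$ is at most $2m+1$, and \emph{far} otherwise. There are at most $g$ near lags. Let $S_z$ be the total score of the near lags and $\bar S_z$ that of the far lags. A large $S_z$ is evidence of colocalization. A large $\bar S_z$ warns that the channels can match by accident.

\begin{algorithm}[h!]
\caption{Blind Registration}
\label{ag:blind}
\begin{algorithmic}
\REQUIRE $(X_k,Y_k)$, $k\in\II$, and parameters $r,m,p,\gamma,\lambda$
\STATE Draw $U,U'$ and compute $S_z,\bar S_z$ for every tile
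\IF{$\bar S_z>\lambda/4$ for some tile}
\RETURN $\hat R=\emptyset$
\ENDIF
\RETURN $\hat R=\{k\in\II:\ S_z\ge\lambda\text{ for every tile }z\text{ contained in }B(k,r)\}$
\end{algorithmic}
\end{algorithm}

\section{Practical Considerations}
\label{sc:practice}

\subsection{Fast Computation}

Each tile needs three cyclic correlations, which the fast Fourier transform computes in $O(w^d\log w)$ operations. The set $\hat R$ is then obtained from cumulative sums. The total cost is $O(n\log n)$ for every $r$.

The randomization can be removed, at extra computational cost, by reporting the pixels selected for more than half of the values of $(U,U')$. By Markov's inequality, this at most doubles both $\FWER$ and $1-\Pow$.

\subsection{Choices of Parameters}

The radius $r$ must be small enough for (A1) to hold. The error bounds below require no relation between the other parameters and the image. For power we use
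\begin{equation}
\label{eq:par}
\gamma=\frac{\theta}{8d},\qquad \lambda=\frac{(\theta/2)^p}{g+1}.
\end{equation}
For perfect colocalization, $\theta=1$, we may instead use
\begin{equation}
\label{eq:par1}
\gamma=\frac1{8000\,dpg},\qquad \lambda=0.999.
\end{equation}
For $d\le3$ one can take $p=4$. These constants were chosen to keep the proofs short and have not been tuned on data.

\section{Theoretical Properties}
\label{sc:theory}

Throughout, $d,m,\theta,C_0,p,\gamma,\lambda$ are fixed, and $c,C$ denote positive constants depending only on them. Limits are taken along arbitrary sequences of $(L,r)$ with $n\to\infty$.

Call a tile \emph{clean} if it lies in one null region. Let $\ba$ consist of $U$ and the patches $x_z$ of all clean tiles. Let $\bb$ consist of $U'$ and the patches $y_z$ of all clean tiles. For a set $\Zc$ of clean tiles, define the event
$$
G_\Zc=\{S_z\ge\lambda\text{ for some }z\in\Zc,\ \text{ and }\ \bar S_z\le\lambda/4\text{ for all }z\in\Zc\}.
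$$
Finally, put $\beta=4g/(\lambda h^d)$, so that $c/V\le\beta\le C/V$.

\begin{proposition}
\label{pr:basic}
The following hold for every model in $\Pc(r)$.
\begin{enumerate}
\item[(i)] There is a map $\xi$ from patches to the unit ball of a Euclidean space such that $S_z+\bar S_z=\langle\xi(x_z),\xi(y_z)\rangle$.
\item[(ii)] $\ba$ and $\bb$ are independent, and every clean tile satisfies
\begin{equation}
\label{eq:blind}
\PP(S_z\ge\lambda/4\mid\ba,y_z)\le\beta,\qquad \PP(S_z\ge\lambda/4\mid\bb,x_z)\le\beta.
\end{equation}
\item[(iii)] If $\hat R$ meets $\II_0$, then $G_\Zc$ occurs for the set $\Zc$ of all clean tiles.
\end{enumerate}
\end{proposition}

A union bound now gives the Bonferroni estimate $\FWER\le\beta n/w^d\le CM/V$. The power of the procedure needs only small regions.

\begin{proposition}
\label{pr:power}
Use \eqref{eq:par}, or \eqref{eq:par1} if $\theta=1$. If $V/(\log n)^{p/(p-2)}\to\infty$, then Algorithm~\ref{ag:blind} has $\Pow\to1$.
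\end{proposition}

The limit on resolution therefore comes from error control, and it is governed by a quantity from extremal graph theory. A matching is \emph{induced} if the graph has no other edge among its endpoints. Let $\rho(M,N)$ be the largest edge density $|E|/N^2$ of a bipartite graph, with $N$ vertices on each side, whose edges can be partitioned into at most $M$ induced matchings. Clearly $0<\rho(M,N)\le M/N$.

For the lower bound, cut each axis into intervals of length $2r+1$, merging any remainder into the last one. This partitions $\II$ into boxes, among which are $M$ cubes $R_1,\ldots,R_M$ of side $2r+1$. Let $F$ be any bivariate law, with marginals $F_1$ and $F_2$. Under $P_j$, let the pixels be independent, with law $F$ on $R_j$ and $F_1\otimes F_2$ elsewhere.

\begin{theorem}
\label{thm:lower}
Suppose a test rejects with probability at most $\alpha$ under every model in $\Pc(r)$ that has this partition and $\II_1=\emptyset$. Then for every integer $N\ge1$,
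$$
\min_{1\le j\le M}P_j(\text{reject})\le\frac{\alpha\,(1+V/N)^2}{\rho(M,N)}.
$$
\end{theorem}

The test may know both the partition and $F$. The bound also applies to false discovery rate control, since that rate equals $\PP(\hat R\ne\emptyset)$ when $\II_1=\emptyset$. In the example of the introduction, $V=121$ and $M=92^2$. Single edges are induced matchings, so $\rho(92^2,92)=1$, and the bound is $0.05\,(213/92)^2<0.27$.

In the other direction, the procedure remains valid where the Bonferroni estimate says nothing.

\begin{theorem}
\label{thm:upper}
If $M/V$ stays bounded, then Algorithm~\ref{ag:blind} has $\FWER\to0$.
\end{theorem}

Together these give the main result.

\begin{theorem}[Resolution limit]
\label{thm:main}
Fix any $\theta\in(0,1]$ and $m\ge0$.
\begin{enumerate}
\item[(i)] If $V\le n^{1/2-9/\log\log n}$, then every procedure satisfies $\Pow\le\FWER+o(1)$.
\item[(ii)] There is a sequence $\epsilon_n\to0$ such that, if $V\ge\epsilon_n\sqrt n$, then Algorithm~\ref{ag:blind} with \eqref{eq:par} has $\FWER\to0$ and $\Pow\to1$.
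\end{enumerate}
\end{theorem}

So the critical size has exponent $1/2$, but it is not of order $\sqrt n$. For perfect colocalization, the remaining factor is tied to $\rho$ from both sides.

\begin{theorem}
\label{thm:equiv}
Let $\theta=1$ and $V/\log^2n\to\infty$. For large $n$,
$$
\frac18\,\rho(M,V)\ \le\ \alpha^*\ \le\ C\inf_{T=1,2,\ldots}\Big\{\rho(TM,V)+\frac M{TV}\Big\}.
$$
In particular, with $\omega=(M/V)/\rho(M,V)$, the optimal gain over the Bonferroni level satisfies
$$
c\sqrt\omega\ \le\ \frac{M/V}{\alpha^*}\ \le\ 8\omega .
$$
\end{theorem}

The Ruzsa--Szemer\'edi problem asks for the order of $\rho(N,N)$. It is known that
$$
e^{-C\sqrt{\log N}}\le\rho(N,N)\le e^{-c\log^*N}
$$
for large $N$, where $\log^*$ is the iterated logarithm \cite{rs,fox,conlon}. When $V\asymp\sqrt n$, Theorem~\ref{thm:equiv} gives $\log(1/\alpha^*)\asymp\log\{1/\rho(V,V)\}$, so the two problems have the same answer on this scale. It also explains why Theorem~\ref{thm:upper} needs a strong combinatorial tool. Combined with Theorem~\ref{thm:lower} and Proposition~\ref{pr:power}, that theorem implies $\rho(N,N)\to0$, and hence Roth's theorem on arithmetic progressions \cite{rs}.

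When several regions are colocalized, what matters for detection is the product of their total area and $V$.

\begin{corollary}
\label{co:many}
Let $V/\log^2n\to\infty$ and $1\le J\le M$. Consider testing the models of $\Pc(r)$ with $\II_1=\emptyset$ against those of $\Qc(r)$ in which $\II_1^o$ contains $J$ pixels with disjoint balls $B(k,r)$. If $M/J=O(V)$, there is a test whose two error probabilities tend to zero uniformly. If $M/J\ge V^{1+\epsilon}$ for a fixed $\epsilon>0$, every test of level $\alpha$ has worst-case power at most $\alpha+o(1)$.
\end{corollary}

Lastly, we give a condition that removes the barrier. It allows all regions to be shifted at the same time.
\begin{itemize}
\item[(A4)] $(X_{k+s})_{k\in A}$ has the same law as $(X_k)_{k\in A}$ whenever each $k\in A$ lies in the same null region as $k+s$.
\end{itemize}
This follows from (A3) if there is one null region, or if the restrictions of $X$ to the null regions are mutually independent.

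\begin{theorem}
\label{thm:joint}
Under (A1), (A2) and (A4), Algorithm~\ref{ag:blind} satisfies $\PP(\hat R\cap\II_0\ne\emptyset)\le(8m+5)^d/h^d$ for every $n$.
\end{theorem}

There is no factor $M$ in this bound. By Proposition~\ref{pr:power} with $p$ large, regions of $(\log n)^{1+\epsilon}$ pixels then suffice.

\section{Concluding Remarks}
\label{sc:conclusion}

Stationarity within regions supports a colocalization map only at a resolution of $n^{1/2-o(1)}$ pixels. Finer maps need a further assumption, such as (A4). The image itself cannot confirm that assumption. In the proof of Theorem~\ref{thm:main}(i), a mixture of null models is within $o(1)$ in total variation of a mixture of the $P_j$, and under it each channel alone is exactly white noise.

Several limitations remain. The gain in Theorem~\ref{thm:upper} comes from iterating the removal lemma, and the bound we obtain is negligible at realistic image sizes. There the useful statements are the finite-sample bounds of Proposition~\ref{pr:basic} and Theorems~\ref{thm:lower} and~\ref{thm:joint}. The upper bound of Theorem~\ref{thm:equiv} is proved only for $\theta=1$, and we do not know whether it holds for weak colocalization. Smooth drift within a region is not covered.

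\section*{Supplemental Materials: Proofs}

We write $|\cdot|$ for the Euclidean norm of a vector, and put $\xi_z=\xi(x_z)$ and $\eta_z=\xi(y_z)$. The variables $\ba$ and $\bb$ take finitely many values, and we discard values of probability zero. Events determined by $(\ba,\bb)$ are identified with sets of pairs of values.

\subsection{Proof of Proposition~\ref{pr:basic}}

(i) We average a polynomial feature map over shifts, a standard way to build invariant kernels \cite{haasdonk}. Let
$$
\Phi(x)=w^{-d/2}\sum_{s\in\ZZ_w^d}\big(w^{-d/2}x(\cdot+s)\big)^{\otimes p}.
$$
Then $\langle\Phi(x),\Phi(y)\rangle=w^{-d}\sum_{s,t}\tau(x,y;s-t)^p=K(x,y)$. The map $\xi=\Phi/\nu$ has the stated properties.

(ii) Independence follows from (A2). By (A3), the conditional law of $y_z$ given $U'=u$ does not depend on $u$. Hence $U'$ is uniform given $(\ba,y_z)$, while $U$ and the function $q_z$ are determined by $(\ba,y_z)$. A fixed lag is near for at most $g$ of the $h^d$ values of $U'$. The scores are nonnegative and sum to at most one by (i). Therefore $\EE(S_z\mid\ba,y_z)\le g/h^d$, and Markov's inequality gives the first bound. The second is symmetric.

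(iii) Every cube of side at least $r/2\ge4w$ in $\II$ contains a tile. So by (A1), $B(k,r)$ contains a clean tile for each $k\in\II_0$. If $k$ is reported, this tile has $S_z\ge\lambda$, and all tiles have $\bar S_z\le\lambda/4$.\qed

\subsection{Proof of Proposition~\ref{pr:power}}

Condition on $U$ and $U'$. Each of $\tau(x_z,y_z;s)$, $\tau(x_z,x_z;s)$ and $\tau(y_z,y_z;s)$ averages $w^d$ terms in $[-1,1]$. Each term involves at most four pixels, and each pixel occurs in at most four terms. By (B1) and greedy coloring, the terms split into at most $C$ classes of mutually independent variables. There are at most $3n$ such averages. By Hoeffding's inequality in each class, with probability at least $1-C/n$ all of them are within $C\sqrt{\log n/w^d}$ of their means. We work on this event.

At a far lag, each term of $\tau(x_z,y_z;s)$ has the form $\sigma^X_k\sigma^Y_{k'}$ with $k,k'$ at distance at least $2m+2$. The two factors are then independent. Moreover, $\EE\sigma^Y_{k'}=0$ if $k'$ and $k'+e$ lie in the same region, since $Y_{k'}$ and $Y_{k'+e}$ are then independent with the same law. By (B3), this fails for at most $(m+1)C_0r^{d-1}$ terms. So the mean has absolute value at most $C/w$, and for every tile
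$$
\bar S_z\le w^d\Big(\frac Cw+C\sqrt{\frac{\log n}{w^d}}\Big)^p=o(1).
$$
Here we used $p>d$ and the assumption on $V$. In the same way, lags at cyclic distance greater than $2m+1$ from zero contribute $o(1)$ to $K(x_z,x_z)$ and $K(y_z,y_z)$. Both quantities are thus at most $g+o(1)$.

Now let the tile lie in one colocalized region. We have $x_z(i+s_0)=\sigma^X_{z+U'+i}$ unless $i+s_0$ wraps around, which happens for a fraction at most $d(h-1)/w\le d\gamma$ of the indices. Hence $\EE\tau(x_z,y_z;s_0)\ge\theta-2d\gamma$. Under \eqref{eq:par}, it follows for large $n$ that $\tau(x_z,y_z;s_0)\ge\theta/2$ and $S_z\ge\lambda$.

If $\theta=1$, then $\sigma^X_k=\sigma^Y_k\in\{-1,1\}$ almost surely at all positions used by this tile. So $x_z(\cdot+s_0)$ and $y_z$ differ in a fraction at most $d\gamma$ of their entries. For each $s$, the numbers $\tau(x_z,y_z;s_0+s)$, $\tau(x_z,x_z;s)$ and $\tau(y_z,y_z;s)$ are therefore within $4d\gamma$ of one another. Let $A$ be the sum of $\tau(x_z,y_z;s)^p$ over near lags, and let $\delta=4dpg\gamma$. Both $K(x_z,x_z)$ and $K(y_z,y_z)$ lie in $[1,A+\delta+o(1)]$, so $S_z\ge1-\delta-o(1)$. Under \eqref{eq:par1} we have $\delta=1/2000$, and again $S_z\ge\lambda$.

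In both cases all of $\II_1^o$ is reported. The estimates are uniform over $\Qc(r)$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Take a graph attaining $\rho(M,N)$, with induced matchings $\Mc_1,\ldots,\Mc_M$, some possibly empty. Add $V$ isolated vertices on each side. Put $\ell=2r+1$, so that $\ZZ_\ell^d$ has $V$ elements.

For each $j$, label the edges of $\Mc_j$ by elements of $\ZZ_\ell^d$, so that the numbers of uses of any two labels differ by at most one. Give each endpoint the label of its edge, and call this its $j$-label. Then give $j$-labels to fewer than $V$ of the added vertices on each side, so that all labels occur equally often on that side. The other vertices have no $j$-label.

Fix patterns $f_j,f'_j:\ZZ_\ell^d\to\mathbb R$ for $j\le M$. Draw a left vertex $a$ and a right vertex $b$ uniformly and independently. For $k\in R_j$, set
$$
X_k=f_j(k+s)\ \text{ if $a$ has $j$-label $s$},\qquad
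Y_k=f'_j(k+s')\ \text{ if $b$ has $j$-label $s'$},
$$
with arguments taken modulo $\ell$. Fill all remaining entries of $X$ and $Y$ with fresh independent draws from $F_1$ and $F_2$, respectively.

For fixed patterns, $X$ and $Y$ are independent. On $R_j$, each channel is a mixture of white noise and a periodic pattern with uniform phase, so it is stationary. The boxes satisfy (A1). The test therefore rejects with probability at most $\alpha$.

Now draw all pairs $(f_j(i),f'_j(i))$ independently from $F$, and condition on $(a,b)$ being a given edge of $\Mc_j$. On $R_j$ the two labels agree, so the pixels are independent with law $F$. For $j'\ne j$, the vertices $a$ and $b$ cannot both have a $j'$-label, because $\Mc_{j'}$ is induced. So at least one channel is fresh on $R_{j'}$, and the pixels there are independent with law $F_1\otimes F_2$. Different boxes are conditionally independent. The conditional law of the image is thus exactly $P_j$. Consequently,
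$$
\alpha\ge\sum_{j=1}^M\frac{|\Mc_j|}{(N+V)^2}\,P_j(\text{reject})
\ge\frac{N^2\rho(M,N)}{(N+V)^2}\min_jP_j(\text{reject}).
$$
This is the claimed bound.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}

We use the triangle removal lemma in the following form.

\begin{lemma}[\cite{rs,fox}]
\label{lm:removal}
For each $\delta>0$ there is $\Delta(\delta)>0$ with the following property. Consider a tripartite graph whose parts are finite probability spaces with positive weights. Suppose that independent draws from the three parts form a triangle with probability at most $\Delta(\delta)$. Then all triangles can be destroyed by deleting, between each two parts, a set of edges of product measure at most $\delta$.
\end{lemma}

The usual statement has uniform weights. To obtain this one, approximate the weights by rationals and replace each vertex by a proportional number of copies. Apply the usual lemma, and delete an original edge if at least a third of its copies are deleted.

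Large inner products do not by themselves define the triangles we need. We obtain them by splitting each vector into a structured, a small and a pseudorandom part, an idea taken from strong regularity lemmas \cite{tao}.

\begin{lemma}
\label{lm:key}
For all $\epsilon\in(0,1)$ and $\Gamma\ge1$ there is $\beta_0=\beta_0(\epsilon,\Gamma,\lambda)>0$ with the following property. For every model in $\Pc(r)$ and every set $\Zc$ of clean tiles, if $\beta\le\beta_0$ and $\beta|\Zc|\le\Gamma$, then $\PP(G_\Zc)\le\epsilon$.
\end{lemma}

\begin{proof}
We may assume $\Zc\ne\emptyset$.

\emph{Step 1: constants.} For each $T$, fix a partition of the unit ball of $\mathbb R^T$ into finitely many cells of diameter at most $\lambda/20$. Let $H(T)$ be their number and put $\delta(T)=\epsilon/\{5\Gamma H(T)^2\}$. Let $I=\lceil200\Gamma/(\lambda\epsilon)\rceil$. Choose integers $1=T_0<T_1<\cdots<T_I$ recursively so that
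\begin{equation}
\label{eq:growth}
\frac{800}{\lambda^2T_{i+1}}\le\min\Big\{\frac{\Delta(\delta(T_i))}2,\ \frac\epsilon{5\Gamma}\Big\}.
\end{equation}
Set $\beta_0=\min_{i<I}\Delta(\delta(T_i))/2$.

\emph{Step 2: decomposition.} For $z\in\Zc$, the matrix $\Sigma_z=\EE(\xi_z\xi_z^\top+\eta_z\eta_z^\top)$ has trace at most two. Write $\xi_z$ and $\eta_z$ in an orthonormal eigenbasis of $\Sigma_z$, with eigenvalues $\mu_{z,1}\ge\mu_{z,2}\ge\cdots$, padding with zeros if necessary. By the pigeonhole principle, some consecutive pair $(T,T')=(T_i,T_{i+1})$ satisfies
\begin{equation}
\label{eq:middle}
\frac1{|\Zc|}\sum_{z\in\Zc}\ \sum_{T<l\le T'}\mu_{z,l}\le\frac2I.
\end{equation}
Write $H=H(T)$ and $\delta=\delta(T)$. Split each vector into its first $T$ coordinates, its next $T'-T$ coordinates and the rest, marked by superscripts $(1)$, $(2)$ and $(3)$.

Let $E_z$ be the event $|\langle\xi_z^{(3)},\eta_z^{(3)}\rangle|>\lambda/20$. The second moment matrix of $\xi_z^{(3)}$ has operator norm at most $\mu_{z,T'+1}\le2/T'$. Since $\eta_z$ is independent of $\xi_z$ and has norm at most one, $\EE\langle\xi_z^{(3)},\eta_z^{(3)}\rangle^2\le2/T'$. Hence
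\begin{equation}
\label{eq:tail}
\PP(E_z)\le\frac{800}{\lambda^2T'}.
\end{equation}

If $|\xi_z^{(2)}|^2\le\lambda/20$, the \emph{type} of $\ba$ at $z$ is the cell containing $\xi_z^{(1)}$. Otherwise $\ba$ has no type at $z$. Define the type of $\bb$ from $\eta_z$ in the same way. By \eqref{eq:middle} and Markov's inequality,
\begin{equation}
\label{eq:type}
\frac1{|\Zc|}\sum_{z\in\Zc}\big\{\PP(\ba\text{ has no type at }z)+\PP(\bb\text{ has no type at }z)\big\}
\le\frac{40}{\lambda I}\le\frac\epsilon{5\Gamma}.
\end{equation}

Call two cells \emph{close} if some point of the first and some point of the second have inner product at least $0.9\lambda$. All such inner products are then at least $0.8\lambda$. Suppose that both types at $z$ exist and $E_z$ fails. Then $\langle\xi_z,\eta_z\rangle$ and $\langle\xi_z^{(1)},\eta_z^{(1)}\rangle$ differ by at most $0.1\lambda$, so
\begin{equation}
\label{eq:close}
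\langle\xi_z,\eta_z\rangle\ge\lambda\ \Longrightarrow\ \text{the types are close}\ \Longrightarrow\ \langle\xi_z,\eta_z\rangle\ge0.7\lambda.
\end{equation}

\emph{Step 3: a graph with few triangles.} The first two parts of the graph are the values of $\ba$ and of $\bb$, with their laws. The third part consists of all triples $(z,l,l')$ of a tile in $\Zc$ and two cells, with the uniform law. Its edges are as follows.
\begin{itemize}
\item Join $a$ to $b$ if $(a,b)\in G_\Zc$.
\item Join $a$ to $(z,l,l')$ if $l,l'$ are close and $a$ has type $l$ at $z$.
\item Join $b$ to $(z,l,l')$ if $l,l'$ are close and $b$ has type $l'$ at $z$.
\end{itemize}
Consider a triangle for which $E_z$ fails. By \eqref{eq:close}, $S_z+\bar S_z\ge0.7\lambda$. Since $\bar S_z\le\lambda/4$ on $G_\Zc$, we get $S_z\ge\lambda/4$. By \eqref{eq:blind}, \eqref{eq:growth} and \eqref{eq:tail}, the probability of a triangle is therefore at most
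$$
\beta+\frac{800}{\lambda^2T'}\le\Delta(\delta).
$$
Delete edges as in Lemma~\ref{lm:removal}.

\emph{Step 4: the cost of the deletion.} Let $A_z$ be the event that $\ba$ has no type at $z$, or that an edge from $\ba$ to some $(z,l,l')$ was deleted. Define $B_z$ for $\bb$ in the same way. Each tile corresponds to $H^2$ vertices of the third part. So \eqref{eq:growth}, \eqref{eq:tail} and \eqref{eq:type} give
$$
\frac1{|\Zc|}\sum_{z\in\Zc}\{\PP(A_z)+\PP(B_z)+\PP(E_z)\}
\le\frac\epsilon{5\Gamma}+2H^2\delta+\frac\epsilon{5\Gamma}=\frac{4\epsilon}{5\Gamma}.
$$

On $G_\Zc$, choose $z$ with $S_z\ge\lambda$. If none of $A_z,B_z,E_z$ occurs, then by \eqref{eq:close} the values $\ba$ and $\bb$ form a triangle with the vertex given by $z$ and their types. Its two edges at that vertex were not deleted, so the edge $(\ba,\bb)$ was. The probability that $(\ba,\bb)$ is a deleted edge is at most $\delta\le\epsilon/5$.

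The events $A_z$ and $E_z$ are determined by $(\ba,y_z)$, and $B_z$ is determined by $\bb$. By \eqref{eq:blind}, intersecting any of them with $\{S_z\ge\lambda\}$ multiplies its probability by at most $\beta$. Hence
$$
\PP(G_\Zc)\le\frac\epsilon5+\beta\sum_{z\in\Zc}\{\PP(A_z)+\PP(B_z)+\PP(E_z)\}
\le\frac\epsilon5+\beta|\Zc|\,\frac{4\epsilon}{5\Gamma}\le\epsilon,
$$
as required.
\end{proof}

If $M/V$ is bounded and $n\to\infty$, then $V\to\infty$ and $\beta\to0$. Also $\beta|\Zc|\le CM/V$ is bounded. Theorem~\ref{thm:upper} now follows from Lemma~\ref{lm:key} and Proposition~\ref{pr:basic}(iii).\qed

\subsection{Proof of Theorem~\ref{thm:main}}

Part (ii) of the next lemma is a bipartite form of the construction of \cite{ams}. We include the argument to make the exponent explicit.

\begin{lemma}
\label{lm:rho}
\begin{enumerate}
\item[(i)] $\rho(M,N)$ is nondecreasing in $M$ and nonincreasing in $N$. Moreover, $\rho(kM,N)\le k\rho(M,N)$ for integers $k\ge1$, and $N^2\rho(M,N)$ is nondecreasing in $N$.
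\item[(ii)] If $M\to\infty$ and $N\le M^{1-17/\log\log M}$, then $\rho(M,N)\to1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Monotonicity in $M$ holds by definition. Deleting edges or vertices leaves the remaining matchings induced. The other three claims follow, in order, by sampling vertices at random, by keeping the $M$ largest matchings, and by adding isolated vertices.

(ii) Let $t=\lfloor(\log M)^{1/5}\rfloor$, and let $D$ be the largest integer with $(28t)^D\le M$. Then $D=(5+o(1))\log M/\log\log M$. Take $\{1,\ldots,t\}^D$ as the vertex set on each side. Let $\mu$ be the mean of $|u-v|^2$ over all pairs, and join $u$ to $v$ if $|u-v|^2\in[\mu-D,\mu+D]$. By Hoeffding's inequality, the density is at least $1-2e^{-2D/t^4}\to1$.

Two distinct edges $(u,v)$ and $(u',v')$ with $u+v=u'+v'$ have no common endpoint. They satisfy $u-v'=u'-v$ and, by the parallelogram law,
$$
|u-v'|^2+|u-u'|^2=\tfrac12\big(|u-v|^2+|u'-v'|^2\big)\le\mu+D.
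$$
So if $(u,v')$ or $(u',v)$ is an edge, then $|u-u'|^2\le2D$. The number of integer vectors of squared length at most $2D$ is at most
$$
e^{2D}\Big(\sum_{k\in\ZZ}e^{-k^2}\Big)^D\le14^D.
$$
Greedy coloring therefore splits the edges with a given sum into at most $14^D$ induced matchings. There are at most $(2t)^D$ sums, so $M$ matchings suffice. Finally, since $5\log28<17$, for large $M$ we have
$$
t^D\ge\frac M{28^{D+1}t}\ge M^{1-17/\log\log M}.
$$
Monotonicity in $N$ completes the proof.
\end{proof}

For Theorem~\ref{thm:main}(i), let $M_0=\lfloor\sqrt n\rfloor$, so that $M\ge M_0$ for large $n$. Put
$$
N=\lfloor M_0^{1-17/\log\log M_0}\rfloor=n^{1/2-(8.5+o(1))/\log\log n}.
$$
Then $V/N\to0$, and $\rho(M,N)\to1$ by Lemma~\ref{lm:rho}. Let $F$ be the law of $(W,W)$ with $W$ uniform on $[0,1]$. Each $P_j$ belongs to $\Qc(r)$, and the center of $R_j$ lies in $\II_1^o$. Apply Theorem~\ref{thm:lower} to the test that rejects when $\hat R\ne\emptyset$. This gives $\Pow\le(1+o(1))\FWER$.

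For (ii), Theorem~\ref{thm:upper} yields increasing integers $n_i\ge i^4$ such that $\FWER\le1/i$ whenever $n\ge n_i$ and $V\ge\sqrt n/i$. Put $\epsilon_n=1/i$ for $n_i\le n<n_{i+1}$. If $V\ge\epsilon_n\sqrt n$, then $\FWER\to0$. Also $V\ge n^{1/4}$, so Proposition~\ref{pr:power} applies.\qed

\subsection{Proof of Theorem~\ref{thm:equiv}}

The lower bound is Theorem~\ref{thm:lower} with $N=V$ and the same $F$ as above. For the upper bound, use Algorithm~\ref{ag:blind} with \eqref{eq:par1}. Its power exceeds $1/2$ for large $n$ by Proposition~\ref{pr:power}. Let $\Zc$ be the set of all clean tiles, write $G=G_\Zc$, and fix an integer $T\ge1$. We extract a graph composed of induced matchings from the event $G$.

\emph{Step 1: colors.} If $S_z\ge\lambda$, then $\langle\xi_z,\eta_z\rangle\ge0.999$. This implies $|\eta_z|\ge0.999$ and $|\xi_z-\eta_z|\le0.05$. Call a vector $v$ \emph{popular} at $z$ if $0.999\le|v|\le1$ and $\PP(|\xi_z-v|\le0.05)\ge1/T$. By \eqref{eq:blind} and independence,
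$$
\PP(S_z\ge\lambda,\ \eta_z\text{ not popular})
\le\beta\,\PP\big(|\xi_z-\eta_z|\le0.05,\ |\eta_z|\ge0.999,\ \eta_z\text{ not popular}\big)\le\frac\beta T.
$$

For each $z$, choose a maximal family of popular vectors at mutual distance greater than $0.1$. Their balls of radius $0.05$ are disjoint, so the family has at most $T$ members. For each member $v$, define the product set
$$
W_{z,v}=\{a:|\xi_z-v|\le0.15\}\times\{b:|\eta_z-v|\le0.1\}.
$$
On $W_{z,v}$ we have $\langle\xi_z,\eta_z\rangle\ge|v|^2-0.25>1/2$. Therefore
\begin{equation}
\label{eq:rect}
S_z\ge\lambda/4\quad\text{on }G\cap W_{z,v}.
\end{equation}

If $S_z\ge\lambda$ and $\eta_z$ is popular, maximality shows that $(\ba,\bb)$ lies in some $W_{z,v}$. Let $G^*$ be the set of pairs in $G$ that lie in some $W_{z,v}$ with $S_z\ge\lambda$. Assign to each such pair one such $(z,v)$ as its color. There are at most $T|\Zc|$ colors, and
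$$
\PP(G)\le\PP(G^*)+\beta|\Zc|/T.
$$

\emph{Step 2: sampling.} Let $N=\lceil1/(4\beta)\rceil$. Draw copies $\ba_1,\ldots,\ba_N$ of $\ba$ and $\bb_1,\ldots,\bb_N$ of $\bb$, all independent. Join $i$ to $j$ by an edge of color $(z,v)$ if $(\ba_i,\bb_j)\in G^*$ has that color and
\begin{equation}
\label{eq:alone}
S_z(\ba_i,\bb_{j'})<\lambda/4\ \text{ for all }j'\ne j,\qquad
S_z(\ba_{i'},\bb_j)<\lambda/4\ \text{ for all }i'\ne i.
\end{equation}
Given $(\ba_i,\bb_j)\in G^*$, condition \eqref{eq:alone} fails with probability at most $2(N-1)\beta\le1/2$, by \eqref{eq:blind}. So the expected edge density is at least $\PP(G^*)/2$.

Take distinct edges $(i,j)$ and $(i',j')$ of color $(z,v)$. Both have $S_z\ge\lambda$, so \eqref{eq:alone} gives $i\ne i'$ and $j\ne j'$. If $(i,j')$ were an edge of any color, then $(\ba_i,\bb_{j'})$ would lie in $G\cap W_{z,v}$, and \eqref{eq:rect} would contradict \eqref{eq:alone}. The same holds for $(i',j)$. Each color class is therefore an induced matching, and $\PP(G^*)\le2\rho(T|\Zc|,N)$.

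Since $|\Zc|\le CM$ and $N\ge cV$, Lemma~\ref{lm:rho}(i) gives
$$
\PP(G)\le C\rho(TM,V)+\frac{CM}{TV}.
$$
By Proposition~\ref{pr:basic}(iii), this proves the upper bound. For the last assertion, use $\rho(TM,V)\le T\rho(M,V)$ with $T=\lceil\sqrt\omega\rceil$, noting that $\omega\ge1$.\qed

\subsection{Proof of Corollary~\ref{co:many}}

Reject if the output of Algorithm~\ref{ag:blind}, with \eqref{eq:par}, contains $J$ pixels with disjoint balls. The power tends to one by Proposition~\ref{pr:power}. Under a null model, let $\Zc$ be the set of clean tiles. Rejection implies that at least $J$ of them have $S_z\ge\lambda$ and that all have $\bar S_z\le\lambda/4$.

Form $\Zc'$ by drawing $\lceil|\Zc|/J\rceil$ tiles from $\Zc$ uniformly with replacement, independently of everything else. Given rejection, $G_{\Zc'}$ occurs with probability at least $1-\exp(-1)$. If $M/J=O(V)$, then $\beta|\Zc'|$ is bounded. Lemma~\ref{lm:key}, applied conditionally on $\Zc'$, gives $\PP(G_{\Zc'})\to0$. Hence the rejection probability tends to zero.

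For the converse, form $M'=\lfloor M/J\rfloor$ disjoint groups of $J$ cubes. Repeat the proof of Theorem~\ref{thm:lower} with one matching per group and independent patterns in each cube. This bounds the worst-case power by $\alpha(1+V/N)^2/\rho(M',N)$. Take $N=\lfloor(M')^{1-17/\log\log M'}\rfloor$. Then $V/N\to0$, and Lemma~\ref{lm:rho}(ii) applies.\qed

\subsection{Proof of Theorem~\ref{thm:joint}}

Let $\Zc$ be the set of all clean tiles. By (A4), the whole family $(x_z)_{z\in\Zc}$ is independent of $U$. With (A2), it follows that $U$ is uniform given $U'$ and all patches of clean tiles. Fix these, which also fixes the functions $q_z$ for $z\in\Zc$.

Suppose that $G_\Zc$ holds both for $U=u$ and for $U=\tilde u$. Some tile gives total score at least $\lambda$ to the lags that are near for $u$. The same tile gives at most $\lambda/4$ to the lags that are far for $\tilde u$. The two sets of near lags must therefore intersect, so $u$ and $\tilde u$ are within cyclic distance $4m+2$. Thus $G_\Zc$ holds for at most $(8m+5)^d$ of the $h^d$ values of $U$. Proposition~\ref{pr:basic}(iii), whose proof uses only (A1), completes the argument.\qed

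\end{document}
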